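\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\err}{\mathfrak e}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{$G$-invariant diffusion embeddings\\ with nearly optimal distortion}
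\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a compact group $G$ acts on a data manifold, points are compared by the distance between their orbits, and one would like to replace this distance by a Euclidean one. We determine how well this can be done under the usual hypothesis of heat kernel methods, a lower bound on the Ricci curvature. We prove that any $N$ points on such a manifold have a $G$-invariant embedding into $\R^{O(\log N)}$ with distortion $O((\log N)^{1/4}(\log\log N)^{5/4})$. At unit diameter, the constants depend only on the dimension and the curvature bound. They do not depend on the group, the volume or the injectivity radius. The general theory of doubling metrics gives only $O(\sqrt{\log N})$, even for the trivial group, and the exponent $1/4$ cannot be lowered. The embedding is built scale by scale from a density-weighted diffusion and from maps that are approximately equivariant under approximate symmetries.
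\end{abstract}

\section{Introduction}
Many methods of data analysis assume that the points $X=\{x_1,\dots,x_N\}$ lie on a manifold $\M$ of small dimension $n$, and look for Euclidean coordinates that reflect its geometry. Often a compact group $G$ acts on $\M$ by isometries, and points on one orbit describe the same object. Rotated images in electron microscopy are the standard example. If $d_\M$ is the geodesic distance, the relevant distance is then
\begin{equation}\label{eq:d}
d(x,y)=\min_{g\in G}d_\M(x,g\cdot y).
\end{equation}

Diffusion maps \cite{CL} obtain coordinates from the heat flow. Rosen, Cheng and Shkolnisky \cite{RCS} constructed equivariant and invariant versions of them. They remarked that a distance obtained by minimizing over the group need not be realized by any Euclidean embedding, and their invariant embedding realizes a different distance. Their remark concerns the diffusion distance. We study the quantitative form of the same question for the underlying distance \eqref{eq:d}. A map $\Upsilon$ has \emph{distortion} at most $\Lambda$ on $X$ if, after multiplication by a constant,
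\[
d(x,y)/\Lambda\le|\Upsilon(x)-\Upsilon(y)|\le d(x,y),\qquad x,y\in X .
\]
Such a map is automatically invariant. We work in the class for which heat kernel embeddings were introduced \cite{BBG}: $\M$ is closed and connected, and
\begin{equation}\label{eq:class}
\dim\M=n,\qquad \Ric\ge-\kappa,\qquad \operatorname{diam}\M\le1 ,
\end{equation}
where $\kappa\ge0$. The manifold may be arbitrarily thin, and the action need not be free.

Earlier work falls into two groups. The first is spectral. Heat kernels and eigenfunctions give local bi-Lipschitz charts \cite{JMS}. They also give global embeddings, with bounds that depend on the injectivity radius \cite{Por}; see \cite{AHPT} for singular spaces and \cite{RCS,Vig} for invariant constructions. These results do not bound the distortion uniformly on the class \eqref{eq:class}.

The second group is metric. Every $N$-point metric embeds into Euclidean space with distortion $O(\log N)$ \cite{Bou}. For doubling metrics the sharp bound is $O(\sqrt{\log N})$ \cite{Ass,GKL}. Orbit spaces of linear actions are studied in \cite{CIM}. The distortion is bounded independently of $N$ under a two-sided bound on the sectional curvature \cite{EB}, under a lower bound on it \cite{Zol}, and on the almost regular part of a noncollapsed Ricci limit space \cite{CN}. What happens under a Ricci bound is asked in \cite[Section 1.4]{EB} and \cite[Question 13]{Zol}. The best published bound that we know for the class \eqref{eq:class} is the doubling bound $O(\sqrt{\log N})$.

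Our main result, Theorem~\ref{thm:main}, is that under \eqref{eq:class} every $N$-point data set embeds with distortion
\begin{equation}\label{eq:main}
\Lambda\le C(n,\kappa)\,(\log N)^{1/4}(\log\log N)^{5/4},
\end{equation}
for every $G$. A companion example shows that distortion of order $(\log N)^{1/4}$ can be necessary. So $1/4$ is the optimal exponent.

The proof has two main ingredients. Assouad's construction \cite{Ass} uses one map for each of $K$ scales, and their squared gradients can add up to $K$ in a single direction. Our first ingredient is a diffusion that reduces a large gradient unless it points along an approximate symmetry. The second is a single-scale map that is almost constant along these approximate symmetries. Together they stop the accumulation at about $\sqrt K$. The idea of making each new scale nearly orthogonal to the earlier ones comes from Nash's embedding method, and was used for snowflake embeddings by Tao \cite{Tao}. Extracting approximate symmetries from Bochner's formula follows Cheeger and Colding \cite{CC}. We also use the duality for Euclidean distortion \cite{LLR} and Lipschitz truncation \cite{AF}.

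Section~\ref{sec:diff} introduces the diffusion, Section~\ref{sec:eq} the single-scale maps, and Section~\ref{sec:inv} the embedding theorems. Section~\ref{sec:ex} gives the example and Section~\ref{sec:sum} lists open questions. Background material and all proofs are in the appendices.

\section{A density-weighted diffusion}\label{sec:diff}
We assume \eqref{eq:class} throughout. Positive constants $c,C$ depend only on $n$ and $\kappa$ and may change from line to line. Maps, measures and vector fields on $\M$ are $G$-invariant. Balls $B(x,r)$ are taken with respect to $d$. Integrals are with respect to volume unless a measure is shown, and $|\cdot|$ is the Hilbert--Schmidt norm of a tensor. We write
\[
P_t=e^{t\Delta},\qquad S_\tau=(1-\tau\Delta)^{-(n+1)} .
\]
The operator $S_\tau$ produces densities that vary slowly at scale $\sqrt\tau$.

\begin{lemma}\label{lem:S}
Let $0<\tau\le1$ and $h=S_\tau\rho$, where $\rho\ge0$ is smooth. Then $\Delta h\le h/\tau$ and $|\nabla h|\le C_0\tau^{-1/2}h$, with $C_0=\sqrt{2+3n\kappa}$.
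\end{lemma}
\begin{proof} See Appendix~\ref{app:S}. \end{proof}

Fix an even integer $L\ge2$ and a number $A\ge e^L$. All constants are independent of both. Define a convex function $\phi$ on $[0,\infty)$ by
\[
\phi(0)=0,\qquad \phi'(\lambda)=\frac{\lambda^L}{A^L+\lambda^L},\qquad\text{so that}\quad 0\le\phi''\le L/A .
\]
For a function $\eta$, let $\eta[\lambda,\lambda']$ be its divided difference, with $\eta[\lambda,\lambda]=\eta'(\lambda)$.

\begin{definition}
Let $F:\M\to\R^q$ be smooth and let $w>0$ be a smooth density. Put $Q=dF\,dF^*$, and define the \emph{energy density}
\[
\Phi(F)=A+\tr\phi(Q).
\]
At a given point, let $f_a$ be the components of $F$ in a fixed orthonormal basis that diagonalizes $Q$ at that point, with eigenvalues $\lambda_a$. Define the \emph{dissipation} $I(F,w)=\int\cI\,w$ by
\begin{align*}
\cB&=2\sum_a\phi'(\lambda_a)|\nabla^2f_a|^2+\sum_{a,b}\phi'[\lambda_a,\lambda_b]\,|\nabla Q_{ab}|^2,\\
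\cI&=L^2\cB+\big|\sqrt{\phi'}(Q)\,dF(\nabla\log w)\big|^2 .
\end{align*}
\end{definition}

At most $n$ of the $\lambda_a$ are nonzero, so $|dF|^2\le C\Phi(F)$. No constant will depend on $q$. The energy essentially ignores directions in which the squared gradient is well below $A$. It is convex in $dF$, being a sum of an even convex function of the singular values.

We view a map $V=dF^*\eta(Q):\R^q\to T\M$ as a family of vector fields $V_1,\dots,V_q$. When the dissipation is small, such fields are nearly parallel and nearly preserve $w$.

\begin{lemma}\label{lem:V}
Let $\eta$ be smooth, with $|\eta|\le B\sqrt{\phi'}$ and $\lambda|\eta'(\lambda)|\le BL\sqrt{\phi'(\lambda)}$ on $[0,\infty)$. Then $V=dF^*\eta(Q)$ satisfies
\[
|\nabla V|^2\le CB^2L^2\cB,\qquad \sum_i|V_i\log w|^2\le B^2\cI .
\]
If $\eta=0$ on $[0,A/e]$, then also $|\nabla(\eta(Q))|^2\le CB^2\cI/A$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:V}. \end{proof}

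\begin{proposition}\label{prop:flow}
We have $\Phi(e^{-\kappa t}P_tF)\le P_t\Phi(F)$. Moreover, let $\epsilon=c/L^2$ with $c$ small enough, and suppose that
\begin{equation}\label{eq:flow}
\partial_sF=(\Delta-\kappa)F+\epsilon\,dF(\nabla\log w),\qquad \partial_sw=-(1-\epsilon)\Delta w .
\end{equation}
Then
\[
\frac{d}{ds}\int\Phi(F)\,w\le-\epsilon\,I(F,w).
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:flow}. \end{proof}

The operator $\Delta+\epsilon\nabla\log w\cdot\nabla$ is the diffusion maps generator of \cite{CL}, with normalization parameter $1-\epsilon/2$. Its small drift is what yields the second term of $\cI$.

\section{Approximately equivariant maps}\label{sec:eq}
In this section all distances are multiplied by a constant, so that the scale of interest is $1$. Apart from a final smoothing, we use only the scale-invariant facts of Appendix~\ref{app:geo}. We fix $R\ge2$ and a smooth density $w>0$ with $|\nabla\log w|\le C_0R$. Constants that may depend on $R$ are written $C_R$. For a finite family $U=(U_i)$ of smooth vector fields, put
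\[
\norm U_\infty^2=\sup_\M\sum_i|U_i|^2,\qquad
\cE(U)=\sum_i\int\big(|\nabla U_i|^2+|U_i\log w|^2\big)w .
\]

The equivariant diffusion maps of \cite{RCS} turn an exact symmetry into a unitary transformation of the embedding space. We need a map that does this for the flow of every vector field, with an error controlled by $\cE$.

\begin{proposition}\label{prop:k}
There are a Euclidean space $\cH$, a Lipschitz map $k:\M\to\cH$, and a linear map $U\mapsto D_U$ from smooth vector fields to skew-adjoint operators on $\cH$, with the following properties.
\begin{enumerate}
\item $c\le\norm k\le C$ and $|dk|\le C$. If $d(x,y)\ge4$, then
\[|\langle k(x),k(y)\rangle|\le\tfrac12\norm{k(x)}\norm{k(y)}.\]
\item $\sum_i\norm{D_{U_i}z}^2\le C\norm U_\infty^2\norm z^2$ for all $z\in\cH$.
\item $\sum_i\int\norm{U_ik-D_{U_i}k}^2w\le C_R\,\cE(U)$.
\item $\sum_{i,i'}\int\norm{[D_{U_i},D_{Z_{i'}}]k}^2w\le C_R\big(\norm U_\infty^2\cE(Z)+\norm Z_\infty^2\cE(U)\big)$.
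\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:k}. \end{proof}

Appending $k$ to a map $F$ separates all pairs at distance about $5$. However, it may cost energy of order $1$, because $k$ varies in the directions in which $dF$ is already large. We remove this variation by rotating $k(x)$ back along those directions. In its simplest form, the new map is
\[
x\mapsto\Big(\xi\mapsto\sqrt{\gamma(W)}\;e^{D_{VW}}k(x)\Big),\qquad W=\xi-F(x),
\]
where $\gamma$ is a wide Gaussian density and $V$ inverts $dF$ on its large singular directions. The rotations are unitary, so pairs that $F$ does not separate remain separated. A version with $L$ Gaussian widths gives the following.

\begin{proposition}\label{prop:u}
Fix $C_1\ge1$, on which the constants may depend, and let $R\ge R_0(n,\kappa,C_1)$. Put $\zeta=L^2e^L/A$. For every smooth $F:\M\to\R^q$ there is a smooth $u:\M\to\R^{q'}$ with $|u|+|du|\le C$ such that
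\begin{equation}\label{eq:cost}
\int\big(\Phi(F\oplus u)-\Phi(F)\big)w\le CLe^{-L}\int w+C_R\,\zeta\,I(F,w).
\end{equation}
Furthermore, whenever $5\le d(x,y)\le10$, one of the following holds.
\begin{enumerate}
\item $|u(x)-u(y)|\ge c$.
\item There are subsets of $B(x,1/R)$ and of $B(y,1/R)$, each with more than half of the volume of its ball, such that $|F(x')-F(y')|\ge c\sqrt A$ for all $x'$ and $y'$ in the respective subsets at which $\Phi(F)\le C_1A$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:u}. \end{proof}

\section{$G$-invariant embeddings}\label{sec:inv}
We now pass through $K$ dyadic scales, from coarse to fine. At each scale we run the diffusion \eqref{eq:flow} and then append the map of Proposition~\ref{prop:u}. The diffusion pays for the last term of \eqref{eq:cost} once $A$ is slightly larger than $e^L$. The other term adds up to about $KLe^{-L}$. Keeping this below $A$ leads to $A\approx\sqrt K$, up to logarithms, and so to a Lipschitz constant of about $K^{1/4}$.

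\begin{theorem}\label{thm:window}
For every $0<\delta\le1$ and every integer $K\ge3$, there is a smooth invariant map $\Upsilon:\M\to\R^q$, for some $q$, such that $|\Upsilon|\le\delta$, $|d\Upsilon|\le1$, and
\[
|\Upsilon(x)-\Upsilon(y)|\ge\frac{d(x,y)}{CK^{1/4}(\log K)^{5/4}}\qquad\text{whenever}\quad 2^{-K}\delta\le d(x,y)\le\delta .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:window}. \end{proof}

For a finite data set, no restriction on the range of distances is needed.

\begin{theorem}\label{thm:main}
Let $\M$ satisfy \eqref{eq:class}, and let a compact group $G$ act on it by isometries. Every set of $N\ge16$ points of $\M$ has a map into $\R^{O(\log N)}$ whose distortion with respect to \eqref{eq:d} is at most
\[
C(n,\kappa)\,(\log N)^{1/4}(\log\log N)^{5/4}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{remark}
The constant is uniform, so the theorem also holds in every Gromov--Hausdorff limit of such orbit spaces. Given the distances $d(x_i,x_j)$, an embedding of nearly least distortion can be computed by semidefinite programming \cite{LLR}. Hence the bound can be attained in polynomial time.
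\end{remark}

\section{An example}\label{sec:ex}
The following example is included so that the optimality of the exponent can be checked; the contribution of this paper is the upper bound. It is a variant of the warped products of Pan and Wei \cite{PW}, tested against a vertical-versus-horizontal inequality of the kind proved in \cite{ANT}. The group $G$ is trivial.

\begin{proposition}\label{prop:ex}
For every large $N$ there is a metric of positive Ricci curvature and unit diameter on $S^{50}\times S^3$ with the following property. With probability tending to $1$, every Euclidean embedding of $N$ independent uniform samples has distortion at least $c(\log N)^{1/4}$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:ex}. \end{proof}

\section{Summary and future work}\label{sec:sum}
A lower Ricci bound alone suffices to embed the invariant distance on $N$ points with distortion $(\log N)^{1/4+o(1)}$, uniformly over all compact groups of isometries. No smaller exponent is valid in all dimensions.

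We do not know whether the factor $(\log\log N)^{5/4}$ is needed, or in which dimension the exponent $1/4$ first appears. We have not optimized the dependence on $n$. Finally, our construction uses the manifold and ends with a duality argument. It would be useful to have a version that runs directly on a graph Laplacian of the data.

\appendix
\section{Background}
\subsection{Comparison geometry of the orbit distance}\label{app:geo}
We may replace $G$ by its image in the isometry group of $\M$, which is a compact Lie group. The function $d(x,\cdot)$ is a minimum of Riemannian distance functions, so it obeys the same Laplacian comparison as they do. For almost every $y$ there is a unique shortest geodesic from $G\cdot x$ to $y$. By comparison, the map sending $y$ to the point at fraction $t\in[\frac12,1]$ of this geodesic is injective and has Jacobian at least $c$. Taking $t=\frac12$ gives the doubling property
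\[
\vol B(x,2r)\le C\vol B(x,r),\qquad r>0 .
\]
Let $\gamma_{xy}:[0,1]\to\M$ be a shortest geodesic from $x$ to $G\cdot y$. Integrating first in $y$ for $t\ge\frac12$, and first in $x$ for $t\le\frac12$, gives the segment inequality of \cite{CC}. For every ball $B$ and invariant $h\ge0$,
\begin{equation}\label{eq:seg}
\int_B\int_B\int_0^1h(\gamma_{xy}(t))\,dt\,dx\,dy\le C\vol(B)\int_{2B}h .
\end{equation}

Let $\mathsf Mh(x)=\sup_{r\le100}\fint_{B(x,r)}h$. By doubling, $\mathsf M$ is bounded on $L^2$. Inequality \eqref{eq:seg} implies the $L^1$ Poincar\'e inequality. Telescoping over balls \cite{HK} then gives, for Lipschitz maps $u$ into a Hilbert space,
\begin{equation}\label{eq:haj}
\norm{u(x)-u(y)}\le Cd(x,y)\big(\mathsf M|du|(x)+\mathsf M|du|(y)\big),\qquad d(x,y)\le20 .
\end{equation}
We also use the extension theorem of \cite{LN}: a Lipschitz map from a subset of a doubling metric space into a Banach space extends to the whole space, and its Lipschitz constant grows by a factor that depends only on the doubling constant.

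\subsection{Heat flow and functions of operators}
For a positive solution $p$ of the heat equation, the Li--Yau inequality \cite{LY} gives
\begin{equation}\label{eq:LY}
|\nabla p|^2/p\le2\partial_tp+(2n/t+3n\kappa)p .
\end{equation}
Let $\tau=r^2\le1$ and let $h\ge0$ be invariant. The Harnack inequality of \cite{LY} gives $P_{\tau/2}h\le CP_\tau h(x)$ on $B(x,2r)$. The Gaussian lower bound for the heat kernel gives $P_{\tau/2}1_{B(x,2r)}\ge c$ on $B(x,r)$. Integrating the first inequality over $B(x,2r)$, we get
\begin{equation}\label{eq:avg}
\fint_{B(x,r)}h\le CP_\tau h(x).
\end{equation}
Bochner's formula has the following standard consequences \cite{BGL}:
\begin{equation}\label{eq:BE}
|dP_sf|^2+\frac{2s}n|\Delta P_sf|^2\le e^{2\kappa s}P_s|df|^2,\qquad
P_\tau|f|^2-|P_\tau f|^2\le C\tau P_\tau|df|^2 .
\end{equation}

In an eigenbasis of a symmetric matrix $Q$, the derivative of $\eta(Q)$ in a direction $\dot Q$ has entries $\eta[\lambda_a,\lambda_b]\dot Q_{ab}$ \cite{Bha}. For self-adjoint Hilbert--Schmidt operators $T,T'$, expansion in their two eigenbases gives
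\begin{equation}\label{eq:HS}
\norm{h(T)-h(T')}_{HS}\le\operatorname{Lip}(h)\norm{T-T'}_{HS}.
\end{equation}

\section{Proofs of results from Section~\ref{sec:diff}}
\subsection{Proof of Lemma~\ref{lem:S}}\label{app:S}
The first claim holds because $(1-\tau\Delta)h\ge0$. For the second, assume $\rho\ne0$ and write $h=\int_0^\infty\psi p\,dt$, where $p=P_t\rho$ and $\psi(t)=t^ne^{-t/\tau}/(n!\,\tau^{n+1})$. By Cauchy--Schwarz, \eqref{eq:LY} and integration by parts,
\[
|\nabla h|^2\le h\int_0^\infty\big(-2\psi'+(2n/t+3n\kappa)\psi\big)p\,dt=(2/\tau+3n\kappa)h^2 .
\]

\subsection{Proof of Lemma~\ref{lem:V}}\label{app:V}
We first show that
\begin{equation}\label{eq:key}
\sum_{\lambda_a\ge\lambda_b,\ \lambda_a>0}\frac{\phi'(\lambda_a)}{\lambda_a}|\nabla Q_{ab}|^2\le C\cB .
\end{equation}
If $\phi'(\lambda_b)\le\phi'(\lambda_a)/2$, then $\phi'(\lambda_a)/\lambda_a\le2\phi'[\lambda_a,\lambda_b]$. Otherwise we use $Q_{ab}=\langle\nabla f_a,\nabla f_b\rangle$ to bound the summand by
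\[
2\frac{\lambda_b}{\lambda_a}\phi'(\lambda_a)|\nabla^2f_a|^2+4\phi'(\lambda_b)|\nabla^2f_b|^2 .
\]
Since at most $n$ eigenvalues are nonzero, \eqref{eq:key} follows.

For $\lambda\ge\lambda'$ we have $\lambda|\eta[\lambda,\lambda']|\le4BL\sqrt{\phi'(\lambda)}$. This follows from the bound on $\eta$ when $\lambda'\le\lambda/2$, and from the bound on $\eta'$ otherwise. Also $\nabla Q_{ab}=0$ if $\lambda_a=\lambda_b=0$. Hence
\[
\sum_{a,b}\max(\lambda_a,\lambda_b)\,|\nabla\eta(Q)_{ab}|^2\le CB^2L^2\cB .
\]
This gives the last claim. It also gives the first, because
\[
\nabla V_b=\eta(\lambda_b)\nabla^2f_b+\sum_a\nabla\eta(Q)_{ab}\otimes\nabla f_a ,
\]
and the $\nabla f_a$ are orthogonal with squared lengths $\lambda_a$. The bound on $V_i\log w$ is immediate from $|\eta|\le B\sqrt{\phi'}$.

\subsection{Proof of Proposition~\ref{prop:flow}}\label{app:flow}
Let $V=dF^*\sqrt{\phi'}(Q)$. It is smooth because $L$ is even, and Lemma~\ref{lem:V} applies to it with $B=1$. Under \eqref{eq:flow}, Bochner's formula for the entries of $Q$ and the chain rule give
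\[
(\partial_s-\Delta-\epsilon\nabla\log w\cdot\nabla)\Phi=-\cB-2\sum_i(\Ric+\kappa-\epsilon\nabla^2\log w)(V_i,V_i).
\]
With $\epsilon=0$, the maximum principle yields the first claim.

By the equation for $w$, the integral of the left side against $w$ equals $\frac d{ds}\int\Phi w$. Write $\dv_wU=\dv U+U\log w$. Two integrations by parts give the weighted Bochner--Yano identity
\[
\int\nabla^2\log w(U,U)\,w=\int\big(\tr(\nabla U\circ\nabla U)+\Ric(U,U)-(\dv_wU)^2\big)w .
\]
We have $(1-\epsilon)\Ric+\kappa\ge0$ and $|U\log w|^2\le2(\dv_wU)^2+2n|\nabla U|^2$. Therefore
\[
\frac d{ds}\int\Phi w\le-\int\Big(\cB-C\epsilon|\nabla V|^2+\epsilon\sum_i|V_i\log w|^2\Big)w .
\]
As $|\nabla V|^2\le CL^2\cB$, the integrand is at least $\epsilon\cI$ when $\epsilon L^2$ is small.

\section{Proofs of results from Section~\ref{sec:eq}}
\subsection{Proof of Proposition~\ref{prop:k}}\label{app:k}
\paragraph{Construction.}
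Put $\theta(x,y)=(1-d(x,y))_+$ and $b(x)=\int\theta(x,y)\,dy$. By doubling, $b(x)$ is comparable to $\vol B(x,1)$ and $|\nabla b|\le Cb$. Hence $\omega=R^{-1}\log(wb)$ is $C$-Lipschitz. For $j\in\mathbb Z$ let
\[
a_j=(1-|\omega-j|)_+/\sqrt b,\qquad \Omega_j=\{a_j>0\},\qquad T_j(x,y)=a_j(x)\theta(x,y)a_j(y).
\]
Each point lies in at most two of the $\Omega_j$, and finitely many of these sets are nonempty. On $\Omega_j$, the ratio $wb/e^{Rj}$ lies between $e^{-R}$ and $e^R$.

Regard $T_j$ as a self-adjoint operator on $L^2(\M)$. We have $|T_j|+|\nabla_xT_j|\le C1_{d\le1}/b(x)$. So $T_j$ and $\nabla T_j$ have operator norm at most $C$, by Schur's test, and their rows at $x$ have $L^2$ norm at most $C/\sqrt{b(x)}$. Let $h$ be Lipschitz and vanish near $0$. Then $h(T_j)$ has finite rank, and its kernel is Lipschitz, invariant in each variable, and zero off $\Omega_j\times\Omega_j$. It is $T_j$ times an operator of norm at most $\operatorname{Lip}(h)$, so it obeys the same operator and row bounds up to that factor.

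Let $t_0$ be a small constant. Choose Lipschitz functions $h_0$ and $\pi$ such that $h_0(t)=0$ for $|t|\le t_0$, $|h_0(t)-t^2|\le2t_0|t|$ on the spectra of the $T_j$, $\pi=0$ near $0$, and $\pi(t)=1$ for $|t|\ge t_0$. Put $H_j=h_0(T_j)$ and $\Pi_j=\pi(T_j)$, so that $\Pi_jH_j=H_j$. Let $\cH$ be the direct sum of the ranges of the $\Pi_j$, and define
\[
k(x)=\sqrt{b(x)}\,\big(H_j(\cdot,x)\big)_j,\qquad
D_U=\bigoplus_j\tfrac12\big((U\Pi_j)^*\Pi_j-\Pi_jU\Pi_j\big).
\]

\paragraph{Properties 1 and 2.}
The row bounds give $\norm k+|dk|\le C$. They also show that $k(x)$ is within $Ct_0$ of $k^0(x)=\sqrt{b(x)}(T_j^2(\cdot,x))_j$. If $|\omega(x)-j|\le\frac12$, then $T_j\ge c/b(x)$ on $B(x,c)\times B(x,c)$. Since the kernel is nonnegative, this gives $\norm{k^0(x)}\ge c$. Moreover $k^0(x)\perp k^0(y)$ when $d(x,y)\ge4$. Property 1 follows once $t_0=t_0(n,\kappa)$ is small. The boundedness of $\nabla\Pi_j$ gives
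\begin{equation}\label{eq:rowcol}
\sum_i\norm{U_i\Pi_jz}^2+\sum_i\norm{(U_i\Pi_j)^*z}^2\le C\norm U_\infty^2\norm z^2 ,
\end{equation}
and hence property 2.

\paragraph{A commutator estimate.}
For a single field $U$, call a sequence of operators $(X_j)$ \emph{$U$-small} if $\sum_je^{Rj}\norm{X_j}_{HS}^2\le C_R\cE(U)$. We now drop the index $j$. By the row bounds, $(\dv U)T$ and $(\dv U)h(T)$ are $U$-small. We claim that the kernel $(U^x+U^y)h(T)$ is $U$-small as well. Here a superscript indicates the variable that is differentiated.

The flow of $U$ commutes with $G$. Applying it to $\gamma_{xy}$ and differentiating the length gives, almost everywhere,
\[
|(U^x+U^y)\theta|\le1_{d\le1}\int_0^1|\nabla U|(\gamma_{xy}(t))\,dt .
\]
Cover $\M$ by unit balls centered on a maximal $1$-separated set, and apply \eqref{eq:seg} on their doubles. This yields
\[
\iint|(U^x+U^y)\theta|^2\,\frac{w(x)}{b(x)}\,dx\,dy\le C_R\cE(U).
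\]
Since $Ub(x)=\int\big((U^x+U^y)\theta+\theta\dv U(y)\big)dy$, Cauchy--Schwarz gives
\begin{equation}\label{eq:logb}
\int|U\log b|^2w\le C_R\cE(U).
\end{equation}
Also $|Ua_j|\le C1_{\Omega_j}(|U\log w|+|U\log b|)/\sqrt b$ almost everywhere. Therefore $(U^x+U^y)T$ is $U$-small.

Let $\cU_s$ be the unitary group generated by $U+\frac12\dv U$. For an operator $X$ with Lipschitz kernel, $\cU_sX\cU_{-s}$ is differentiable in Hilbert--Schmidt norm. Its derivative at $0$ has kernel
\[
\big(U^x+U^y+\tfrac12\dv U(x)+\tfrac12\dv U(y)\big)X .
\]
Applying \eqref{eq:HS} to $T$ and $\cU_sT\cU_{-s}$ and letting $s\to0$ proves the claim. It follows that $[U,h(T)]$ is $U$-small, since its kernel is $(U^x+U^y+\dv U(y))h(T)$.

\paragraph{Properties 3 and 4.}
If the columns of $X$ vanish off $\Omega_j$, then
\[
\int b(x)\norm{X(\cdot,x)}^2w(x)\,dx\le C_Re^{Rj}\norm X_{HS}^2 .
\]
So it suffices to estimate weighted Hilbert--Schmidt norms. Note that
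\[
D_U=-\Pi U\Pi-\tfrac12\Pi(\dv U)\Pi=(U\Pi)^*\Pi+\tfrac12\Pi(\dv U)\Pi .
\]
Up to $U$-small terms, we have $D_UH\approx-\Pi UH\approx-U\Pi H=-UH$. By the claim, the kernel $-U^yH(y,x)$ of the last operator differs from $U^xH(y,x)$ by a $U$-small term. Together with \eqref{eq:logb}, this proves property 3.

For two fields $U$ and $Z$, we have in the same way
\[
D_UD_ZH\approx-D_U\Pi Z\Pi H\approx-(U\Pi)^*\Pi^2ZH\approx-(U\Pi)^*ZH .
\]
The first error is $D_U$ times a $Z$-small operator. The second is a $U$-small operator times $\Pi Z\Pi H$. The third is $(U\Pi)^*$ times the $Z$-small operator $[Z,\Pi^2]H$. By \eqref{eq:rowcol}, their weighted squared norms, summed over two families, are bounded by the right side of property 4. Finally, integration by parts gives
\[
(Z\Pi)^*UH-(U\Pi)^*ZH=\Pi YH,\qquad Y=[U,Z]+(\dv U)Z-(\dv Z)U .
\]
Here $|Y|\le C(|U||\nabla Z|+|Z||\nabla U|)$, and the row bound gives $\norm{YH_j}_{HS}^2\le C\int_{\Omega_j}|Y|^2/b$. This proves property 4.

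\subsection{Proof of Proposition~\ref{prop:u}}\label{app:u}
Write $I=I(F,w)$.

\paragraph{Step 1: the vector fields.}
For $0\le\ell\le L$ put $A_\ell=Ae^{-\ell/L}$, so that $e^{-\ell}/2\le\phi'(A_\ell)\le e^{-\ell}$. For $1\le\ell\le L$ choose a smooth $\psi_\ell$ with values in $[0,1]$, equal to $0$ below $A_\ell$ and to $1$ above $A_{\ell-1}$, with $|\psi_\ell'|\le CL/A$. Put $\psi_0=\psi_{-1}=0$ and $\beta_\ell=\psi_\ell-\psi_{\ell-2}$. Since $\psi_\ell\psi_m=\psi_m$ for $m<\ell$,
\begin{equation}\label{eq:beta}
\beta_\ell\ge0,\qquad\sum_\ell\beta_\ell\le2,\qquad\sum_\ell\beta_\ell(1-\psi_{\ell-1})=\psi_L .
\end{equation}
Define $\Psi_\ell=\psi_\ell(Q)$ and $V^\ell=dF^*\eta_\ell(Q)$, where $\eta_\ell(\lambda)=\beta_\ell(\lambda)/\lambda$. Lemma~\ref{lem:V} applies to $\eta_\ell$ with $B=Ce^{\ell/2}/A$, and to $\psi_\ell$ with $B=Ce^{\ell/2}$. Thus
\begin{equation}\label{eq:Vl}
\norm{V^\ell}_\infty^2\le C/A,\qquad\cE(V^\ell)\le Ce^\ell I/A^2,\qquad|\nabla\Psi_\ell|^2\le Ce^\ell\cI/A .
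\end{equation}

Let $\gamma$ be the density of $W=(W^1,\dots,W^L)$, where the $W^\ell\in\R^q$ are independent centered Gaussian vectors with covariance $\sigma_\ell^2\operatorname{Id}$, and $\sigma_\ell^2=Ae^{L-\ell}$. Put $V_W=\sum_\ell V^\ell W^\ell$ and $D_W=D_{V_W}$. By \eqref{eq:beta} and Proposition~\ref{prop:k},
\begin{equation}\label{eq:DW}
\norm{D_W}\le CA^{-1/2}\max_\ell|W^\ell| .
\end{equation}
Consider the family $Z=(\sigma_mV^m_i)_{m,i}$ and the map $\Xi=\sqrt{L/A}\,(\sigma_m\Psi_m)_m$. By \eqref{eq:Vl},
\begin{equation}\label{eq:Z}
\norm Z_\infty^2\le Ce^L,\qquad\cE(Z)\le CLe^LI/A,\qquad|d\Xi|^2\le C\zeta\cI .
\end{equation}

\paragraph{Step 2: varying $W$ imitates moving the point.}
Define $Y_i^\ell(x,W)$ and $y_\ell(x)$ by
\[
e^{-D_W}\partial_{W_i^\ell}e^{D_W}k=V_i^\ell k+Y_i^\ell,\qquad y_\ell^2=\E\sum_i\norm{Y_i^\ell}^2 .
\]
We claim that
\begin{equation}\label{eq:y}
\int y_\ell^2w\le C_R\,e^L(L+e^\ell)I/A^2 .
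\end{equation}
Let $J=(D_{V_i^\ell})_i:\cH\to\cH^q$, so that $\norm J^2\le C/A$. Let $D=D_W$ act on $\cH^q$ componentwise. Duhamel's formula gives
\[
(Y_i^\ell)_i=\big(Jk-(V_i^\ell k)_i\big)+\int_0^1e^{-sD}[J,e^{sD}]k\,ds .
\]
Put $\mathcal X=V_W+\frac12\dv_wV_W$. It generates a unitary group $\cU_s$ on vector-valued $L^2(w)$, which commutes with $J$ and $D$. Hence $\norm{(\cU_s-e^{sD})f}\le s\norm{(\mathcal X-D)f}$ in $L^2(w)$, for Lipschitz $f$. Apply this to $f=k$ and to $f=Jk$, and note that $(\mathcal X-D)Jk=J(\mathcal X-D)k+[J,D]k$. For $0\le s\le1$ we get
\[
\norm{[J,e^{sD}]k}_{L^2(w)}\le2\norm J\,\norm{(\mathcal X-D)k}_{L^2(w)}+\norm{[J,D]k}_{L^2(w)} .
\]
Both functions on the right are linear in $W$. Taking expected squares and using Proposition~\ref{prop:k} gives
\[
\int y_\ell^2w\le C_R\big((1+\norm Z_\infty^2)\cE(V^\ell)+\cE(Z)/A\big).
\]
By \eqref{eq:Vl} and \eqref{eq:Z}, this proves \eqref{eq:y}.

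\paragraph{Step 3: the map and its derivative.}
For $x\in\M$ and $\xi\in(\R^q)^L$ define $W=W(x,\xi)$ by
\begin{equation}\label{eq:W}
W^1=\xi^1-F(x),\qquad W^{\ell+1}=\xi^{\ell+1}+(1-\Psi_\ell(x))W^\ell .
\end{equation}
The change of variables $\xi\mapsto W$ has Jacobian $1$. Define a Lipschitz map $u_0:\M\to L^2(d\xi;\cH)$ by
\[
u_0(x)(\xi)=\sqrt{\gamma(W)}\,e^{D_W}k(x),\qquad\text{so that}\quad\norm{u_0}=\norm k .
\]

Fix a point at which $\Phi(F)\le2C_1A$. Let $v$ be a unit eigenvector of $dF^*dF$ there, with eigenvalue $\lambda\le CA$. Let $\dot W$ be the derivative of $W$ in the direction $v$ at fixed $\xi$. Then
\begin{equation}\label{eq:du}
\norm{du_0(v)}^2=\E\Big\|-\frac12\sum_\ell\frac{\langle W^\ell,\dot W^\ell\rangle}{\sigma_\ell^2}\,k+dk(v)+e^{-D_W}\partial_{\dot W}e^{D_W}k\Big\|^2 .
\end{equation}
Differentiating \eqref{eq:W} gives $\dot W^\ell=h^\ell+p^\ell$, where
\[
h^\ell=-(1-\psi_{\ell-1}(\lambda))\,dF(v),\qquad|p^\ell|\le\sum_m|(\nabla_v\Psi_m)W^m| .
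\]
In particular $\E\max_\ell|p^\ell|^2\le A|d\Xi|^2$.

The vector $\dot W^\ell$ depends only on $W^1,\dots,W^{\ell-1}$. So the sum in \eqref{eq:du} has second moment $\sum_\ell\sigma_\ell^{-2}\E|\dot W^\ell|^2$, and we have $\sum_\ell\sigma_\ell^{-2}\le C/A$. Also $\norm{e^{-D_W}\partial_{W'}e^{D_W}}\le\norm{D_{W'}}$ for every $W'$. With \eqref{eq:DW}, these facts give
\[
\norm{du_0(v)}\le C+C|d\Xi| .
\]
For a finer bound, note that $V_h=-\psi_L(\lambda)v$ at our point, by \eqref{eq:beta}. Step 2 then gives
\[
\norm{du_0(v)}^2\le C\Big((1-\psi_L(\lambda))^2+\sum_\ell|h^\ell|^2\big(\sigma_\ell^{-2}+Ly_\ell^2\big)+|d\Xi|^2\Big).
\]
By the choice of the $\psi_\ell$, we have $\phi'(\lambda)|h^\ell|^2\le CAe^{-\ell}$ and $\phi'(1-\psi_L)^2\le Ce^{-L}$.

Put $u_1=\chi u_0$, where $\chi=\min\{1,(2-\Phi(F)/(C_1A))_+\}$. From $|\nabla\Phi|\le C|dF|\sqrt\cB$ we get $|\nabla\chi|^2\le C\cB/A\le C\zeta\cI$. Define
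\[
\err^2=C\Big(\zeta\cI+LA\sum_\ell e^{-\ell}y_\ell^2\Big)
\]
with $C$ large. We have shown that, almost everywhere,
\begin{equation}\label{eq:u1}
|d\Xi|\le\err,\qquad|du_1|\le C+\err,\qquad\tr\big(\phi'(dF^*dF)\,du_1^*du_1\big)\le CLe^{-L}+\err^2 .
\end{equation}
By \eqref{eq:y}, $\int\err^2w\le C_R\zeta I$.

\paragraph{Step 4: separation.}
Let $d(x,y)\ge4$, and write $W_x=W(x,\xi)$. By \eqref{eq:W},
\[
\max_\ell|W_x^\ell-W_y^\ell|\le|F(x)-F(y)|+\sum_m|(\Psi_m(x)-\Psi_m(y))W_x^m| .
\]
Under the density $\gamma(W_x)$, the last sum has second moment at most $A|\Xi(x)-\Xi(y)|^2$. Since the exponentials are unitary,
\[
|\langle e^{D_{W_x}}k(x),e^{D_{W_y}}k(y)\rangle|\le|\langle k(x),k(y)\rangle|+C\norm{D_{W_x-W_y}} .
\]
Integrate against $\sqrt{\gamma(W_x)\gamma(W_y)}$. Cauchy--Schwarz, \eqref{eq:DW} and property 1 of Proposition~\ref{prop:k} give
\begin{equation}\label{eq:sep}
\norm{u_0(x)-u_0(y)}^2\ge c-C\big(A^{-1/2}|F(x)-F(y)|+|\Xi(x)-\Xi(y)|\big).
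\end{equation}

\paragraph{Step 5: truncation.}
Let $\cG=\{\mathsf M\err\le c_0\}$, with $c_0\le1$ a small constant. On balls of bounded radius, $w$ varies by a factor of at most $C_R$. So the maximal theorem, applied locally, gives
\[
\int_{\M\setminus\cG}w\le C_R\zeta I .
\]
The bounded map $u_1$ is $C$-Lipschitz on $\cG$, by \eqref{eq:haj} and \eqref{eq:u1}. Extend it from $\cG$ to an invariant $C$-Lipschitz map $u_2$. Projecting onto a ball, we may assume $\norm{u_2}\le C$. We have $du_2=du_1$ almost everywhere on $\cG$.

Let $\cN$ be the set of $x$ for which $\cG$ fills at most half of the volume of $B(x,1/R)$. Put
\[
u_3=(1-d(\cdot,\cN))_+\,k,\qquad u=u_2\oplus u_3 .
\]
Take a maximal $2$-separated subset of $\cN$. The balls of radius $1/R$ about its points are disjoint, and those of radius $4$ cover the support of $u_3$. So this support has $w$-measure at most $C_R\int_{\M\setminus\cG}w$. Since $\phi''\le L/A$,
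\[
\Phi(F\oplus u)-\Phi(F)\le\tr\big(\phi'(dF^*dF)\,du^*du\big)+(L/A)|du|^4 .
\]
Together with \eqref{eq:u1} and $|du|\le C$, this proves \eqref{eq:cost}.

Let $5\le d(x,y)\le10$. If $x$ or $y$ lies in $\cN$, then $\norm{u_3(x)-u_3(y)}\ge c$, by property 1 of Proposition~\ref{prop:k}. Otherwise, consider $x'\in B(x,1/R)\cap\cG$ and $y'\in B(y,1/R)\cap\cG$ at which $\Phi(F)\le C_1A$. At these points $u_2=u_0$, and $|\Xi(x')-\Xi(y')|\le Cc_0$ by \eqref{eq:haj}. So \eqref{eq:sep} gives
\[
\big(\norm{u(x)-u(y)}+C/R\big)^2+CA^{-1/2}|F(x')-F(y')|\ge c-Cc_0 .
\]
For $c_0$ small and $R$ large, this is the stated alternative.

Finally, the image of $u$ is compact, so a finite-rank orthogonal projection changes $u$ by an arbitrarily small amount and does not increase $du^*du$. Applying $P_t$ with $t$ small then makes $u$ smooth. As $t\to0$, the result converges uniformly and in $W^{1,2}$, with bounded gradient. All conclusions persist, with slightly worse constants.

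\section{Proofs of results from Section~\ref{sec:inv}}
\subsection{Proof of Theorem~\ref{thm:window}}\label{app:window}
Let $L\ge2$ be the least even integer with $e^L\ge\sqrt K$, and let $A=C_*L^5e^L$. We will fix $C_1$, then $R$, then $C_*$, each in terms of $n$ and $\kappa$. Let $\mathcal P$ be the compact set of pairs with $2^{-K}\delta\le d\le\delta$. We may assume that it is nonempty.

Let $\nu$ and $\mu$ be probability measures on $\M$ and on $\mathcal P$. In Steps 1--3 we construct a smooth invariant map $F_K$ with
\begin{equation}\label{eq:goal}
|F_K|\le C\delta,\qquad\int|dF_K|^2d\nu\le CA,\qquad\int\frac{|F_K(x)-F_K(y)|^2}{d(x,y)^2}\,d\mu\ge c .
\end{equation}

\paragraph{Step 1: the iteration.}
For $1\le k\le K$ put $r_k=2^{-k}\delta/(5R)$ and $\tau_k=r_k^2$. Partition $\mathcal P$ into classes so that $5Rr_k\le d\le10Rr_k$ in class $k$. Let $\mu_k$ be the sum of the two marginals of the restriction of $\mu$ to class $k$, averaged over $G$. Define, from fine scales to coarse ones,
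\[
\rho_K=\nu+\mu_K,\qquad w_{k,t}=S_{\tau_k}P_t\rho_k,\qquad\rho_{k-1}=w_{k,2\tau_k}+\mu_{k-1}.
\]
All of these have mass at most $3$. By Lemma~\ref{lem:S}, $|\nabla\log w_{k,t}|\le C_0/r_k$.

The maps are built in the opposite order, starting from $F_0=0$. Put
\[
E_{k-1}=\int\Phi(F_{k-1})\,w_{k,2\tau_k},\qquad E_K=\int\Phi(F_K)\,d\nu ,
\]
so that $E_0\le3A$. Suppose that $E_{k-1}\le4A$, and write $r=r_k$ and $\tau=\tau_k$. Solve the linear equation \eqref{eq:flow} for $0\le s\le\tau$, with initial value $F_{k-1}$ and with $w=w_{k,2\tau-(1-\epsilon)s}$. Let $E(s)=\int\Phi(F)w$ and $I(s)=I(F,w)$.

At any time $s$ we may apply Proposition~\ref{prop:u} with $Rr$ as the unit of length, both in $\M$ and in the target. It gives a map $u$ with $|u|\le CRr$ and $|du|\le C$. Appending $u$ costs at most $CLe^{-L}+C_R\zeta\tau I(s)$. We claim that for some $s\in[0,\tau]$,
\begin{equation}\label{eq:stop}
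E(s)+C_R\zeta\tau I(s)\le E(0)+e^{-L}.
\end{equation}
Suppose not. By Proposition~\ref{prop:flow}, the function $y=E(0)+e^{-L}-E(s)$ satisfies $y'\ge\epsilon I\ge\epsilon y/(C_R\zeta\tau)$. Since $\epsilon/\zeta=cC_*L$, we get
\[
5C_*L^5e^L=5A\ge y(\tau)\ge e^{-L}\exp(cC_*L/C_R).
\]
For large $C_*$ this fails for every $L\ge2$, which proves the claim.

Stop at a time $s$ satisfying \eqref{eq:stop}, and let $F$ and $u$ be the maps at that time. With $t=2\tau-(1-\epsilon)s\in[\tau,2\tau]$, set
\[
F_k=(1+\kappa\tau-\tau\Delta)^{-(n+1)}e^{-\kappa t}P_t(F\oplus u),\qquad\Phi_k=S_\tau P_t\Phi(F\oplus u).
\]
The resolvent power equals $\int_0^\infty\psi(s')e^{-\kappa s'}P_{s'}\,ds'$, with $\psi$ as in Appendix~\ref{app:S}. So Proposition~\ref{prop:flow} and convexity give $\Phi(F_k)\le\Phi_k$. Hence
\[
E_k+\int\Phi_k\,d\mu_k\le\int\Phi_k\,d\rho_k=\int\Phi(F\oplus u)\,w_{k,t}\le E_{k-1}+CLe^{-L}.
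\]
For large $C_*$ we have $CKLe^{-L}\le CLe^L\le A$. So the induction continues, and
\begin{equation}\label{eq:budget}
E_K+\sum_k\int\Phi_k\,d\mu_k\le4A .
\end{equation}
This proves the second bound in \eqref{eq:goal}. All the linear operators used are contractions in the supremum norm. So $|F_K|\le\sum_kCRr_k\le C\delta$, which is the first bound.

\paragraph{Step 2: later stages change the values little.}
Fix $k$, and let $f$ be either $F$ or $u$ at the stopping time of stage $k$. Each operator applied afterwards is a scalar multiple of a Markov operator. As $\sum_j\tau_j\le1$, the product $\alpha$ of these scalars lies in $[c,1]$. Let $\alpha f^\infty$ be the block of coordinates of $F_K$ that comes from $f$, and put $h=S_\tau P_t|df|^2$. We claim that
\begin{equation}\label{eq:persist}
\fint_{B(x,r)}|f-f^\infty(x)|\le Cr\sqrt{h(x)} .
\end{equation}
We may assume that $f$ is not constant, so that $h>0$.

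For $g\ge0$ and $s\ge\tau$, inequality \eqref{eq:LY} gives $P_{s'}g\ge cP_sg$ whenever $s+3\tau\le s'\le s+4\tau$. Therefore
\begin{equation}\label{eq:comp}
P_sg\le Ce^{s/\tau}S_\tau P_tg,\qquad s\ge\tau .
\end{equation}
At the end of stage $k$, the normalized image of $f$ is $\bar f=\E P_Yf$. Here $Y-t$ is a Gamma variable of shape $n+1$ and rate $\kappa+1/\tau$. So $\mathbb P(Y>s)\le C(s/\tau)^ne^{-s/\tau-\kappa s}$ for $s\ge\tau$. By \eqref{eq:BE} and \eqref{eq:comp},
\[
|d\bar f|+r|\Delta\bar f|\le C\sqrt h,\qquad
|\bar f-P_\tau f|\le\int_\tau^\infty\mathbb P(Y>s)|\Delta P_sf|\,ds\le Cr\sqrt h .
\]
By \eqref{eq:avg}, \eqref{eq:BE} and \eqref{eq:comp}, we also have $\fint_{B(x,r)}|f-P_\tau f(x)|^2\le C\tau h(x)$.

It remains to compare $\bar f$ with $f^\infty$. Lemma~\ref{lem:S} gives $r|\nabla\sqrt h|\le C\sqrt h$ and $r^2\Delta\sqrt h\le\sqrt h$. Up to scalars, a stage $j>k$ consists of $n+3$ Markov operators. Two are diffusions of duration at most $2r_j^2$, with drift at most $C/r_j$. The others are resolvents $(1-\tau'\Delta)^{-1}$ with $\tau'\le r_j^2\le r^2/4$. By the maximum principle and Duhamel's formula, each such operator $\mathcal S$ satisfies
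\[
\mathcal S\sqrt h\le(1+Cr_j/r)\sqrt h,\qquad|\mathcal S\bar f-\bar f|\le Cr_j\sqrt h .
\]
Now use $\mathcal S_m\cdots\mathcal S_1-1=\sum_i\mathcal S_m\cdots\mathcal S_{i+1}(\mathcal S_i-1)$ and $\sum_{j>k}r_j\le r$. This gives $|f^\infty-\bar f|\le Cr\sqrt h$, and \eqref{eq:persist} follows.

\paragraph{Step 3: half of the pairs are separated.}
Call a pair $(x,y)$ of class $k$ good if $\Phi_k(x)+\Phi_k(y)\le8A$. By \eqref{eq:budget}, the good pairs have $\mu$-measure at least $\frac12$. Fix one. By \eqref{eq:avg} and \eqref{eq:comp},
\[
\fint_{B(x,r)}\Phi(F)\le C'A ,
\]
where $C'$ depends only on the constants in those two inequalities. We set $C_1=4C'$. By Markov's inequality and \eqref{eq:persist}, both
\[
\Phi(F)\le C_1A\qquad\text{and}\qquad|F-F^\infty(x)|\le Cr\sqrt A
\]
hold on at least half of $B(x,r)$. The same is true at $y$. Also $|u-u^\infty|\le Cr$ everywhere, by \eqref{eq:persist} and $|du|\le C$. The two cases of Proposition~\ref{prop:u} therefore give, respectively,
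\[
|u^\infty(x)-u^\infty(y)|\ge(cR-C)r\qquad\text{or}\qquad|F^\infty(x)-F^\infty(y)|\ge(cR-C)r\sqrt A .
\]
The constants here do not depend on $R$. For $R$ large we conclude that $|F_K(x)-F_K(y)|\ge c\,d(x,y)$. This proves \eqref{eq:goal}.

\paragraph{Step 4: duality.}
Fix the constants $c,C$ of \eqref{eq:goal}. To each smooth invariant $F$ with $|F|\le C\delta$ and with any Euclidean target, associate
\[
\big(|dF|^2,\ |F(x)-F(y)|^2/d(x,y)^2\big)\in C(\M/G)\times C(\mathcal P).
\]
These elements form a convex set, as one sees from $\sqrt\theta F\oplus\sqrt{1-\theta}F'$. Suppose that this set misses the open convex set $\{(g_1,g_2):g_1<2CA,\ g_2>c/2\}$. By the Hahn--Banach theorem, there are probability measures $\nu,\mu$ and numbers $a,b\ge0$, not both zero, such that every such $F$ satisfies
\[
a\Big(\int|dF|^2d\nu-2CA\Big)+b\Big(\frac c2-\int\frac{|F(x)-F(y)|^2}{d(x,y)^2}\,d\mu\Big)\ge0 .
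\]
This contradicts \eqref{eq:goal}. So some $F$ obeys both bounds pointwise. Divide it by a constant multiple of $\sqrt A$. Since $\sqrt A\le CK^{1/4}(\log K)^{5/4}$, the theorem follows.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use the standard device of contracting very short distances. Let $K=\lceil\log_2N\rceil$, $\Lambda=CK^{1/4}(\log K)^{5/4}$, and $\delta_j=2^{-Kj}$ for $j\ge0$. Let $\Upsilon_j$ be the map of Theorem~\ref{thm:window} for $\delta=\delta_j$. Being invariant, it is $1$-Lipschitz for $d$. Put $\eta_j=\delta_{j+1}/(4N^2\Lambda)$, and call a pair in $X$ close if its distance is at most $\eta_j$.

For each coordinate $f$ of $\Upsilon_j$, let $J$ be the union, over all close pairs, of the intervals with endpoints $f(x)$ and $f(y)$. Replace $f(x)$ by $\int_0^{f(x)}1_{\R\setminus J}$. The resulting map $\Upsilon_j'$ is $1$-Lipschitz, is bounded by $\delta_j$, and takes equal values on close pairs. By Minkowski's inequality, $|\Upsilon_j'-\Upsilon_j|\le N^2\eta_j$.

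Let $\Upsilon=\bigoplus_j\Upsilon_j'$, and take a pair in $X$ at distance $d>0$. An index $j$ with $\delta_{j+1}\le d\le\delta_j$ contributes at least $d/\Lambda-2N^2\eta_j\ge d/(2\Lambda)$.

For the upper bound, indices with $d\le\eta_j$ contribute nothing. At most $C$ indices satisfy $\eta_j<d\le\delta_j$, because $4N^2\Lambda\le2^{CK}$, and each of them contributes at most $d$. Indices with $\delta_j<d$ contribute at most $2\delta_j$, and these sum to at most $4d$. So $\Upsilon$ has distortion at most $C\Lambda$ on $X$.

Finally, any $N$ points of a Hilbert space embed into $\R^{O(\log N)}$ with distortion $2$, by the Johnson--Lindenstrauss lemma \cite{JL}.

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}
Put $\delta=N^{-1/106}$, $T=\log(1/\delta)$, $\beta=T^{-1/2}$ and $m=49$. Let $X_1,X_2,X_3$ be the left-invariant fields on the unit quaternions $S^3$ generated by $\mathbf i,\mathbf j,\mathbf k$, with dual forms $\sigma_i$. For $r\in[0,\pi]$ define
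\[
\rho^2=\delta^2+(1-\delta^2)\sin^2r,\quad f=\sqrt{\delta/\rho}\,\sin r,\quad a=\rho^{-\beta^2},\quad b^2=1+\beta^2/\rho^2 .
\]
The metric $dr^2+f^2g_{S^m}+a^2(\sigma_1^2+\sigma_2^2)+b^2\sigma_3^2$ is smooth on $S^{m+1}\times S^3$. We have $f\le1$ and $1\le a\le e$, and $b\le2$ at $r=\pi/2$. So the diameter is bounded. Rescaling it to $1$ affects neither the distortion nor the sign of the curvature.

\paragraph{Curvature.}
Put $t=-\log\rho$, $x=(1-\delta^2)\sin^2r/\rho^2\in[0,1]$ and $p=x\cot^2r$. Then $p+x\ge1/(2\rho^2)$, and direct differentiation gives
\begin{gather*}
t'=-x\cot r,\qquad t''=x-p+2xp,\qquad f'/f=(1-x/2)\cot r,\\
-f''/f=1-x/2+(3/2-5x/4)p\ge(p+x)/4 .
\end{gather*}
As functions of $t$, both $h=\log a$ and $h=\log b$ satisfy $0\le\dot h\le1$ and $0\le\ddot h\le2\dot h$. Since $\Delta h=h''+(mf'/f+2a'/a+b'/b)h'$, we get
\[
h''+h'^2\le4(p+x),\qquad\Delta h\le\dot h\,\big(x-(m/2-6)p\big)\le\dot h\,(5-2/\rho^2).
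\]
The Ricci tensor is diagonal. Its eigenvalues along $\partial_r$, along $S^m$, along $X_1$ and $X_2$, and along $X_3$ are
\begin{gather*}
-m\frac{f''}f-2\frac{a''}a-\frac{b''}b,\qquad
-\frac{f''}f+(m-1)\frac{1-f'^2}{f^2}-\frac{f'}f\Big(2\frac{a'}a+\frac{b'}b\Big),\\
\frac4{a^2}-\frac{2b^2}{a^4}-\Delta\log a,\qquad\frac{2b^2}{a^4}-\Delta\log b .
\end{gather*}
The first is at least $(m/4-12)(p+x)>0$. The second is positive, since $|f'|\le1$, $f'a'\le0$ and $f'b'\le0$. The third is at least $2/a^2-5\beta^2$. The fourth is at least $2/a^4-13\beta^2$, because $\dot h\le\beta^2/\rho^2$ for $h=\log b$. So $\Ric>0$ for large $N$.

\paragraph{Distances.}
Consider points $q$ and $qe^{z\mathbf k}$ in the copy of $S^3$ at $r=0$, with $\delta\le z\le1$. On a path of length $\ell$ between them we have $\rho\le\delta+\ell$, and so $\int|\sigma_3|\le\ell(\delta+\ell)/\beta$. The Hopf projection of the path is a loop of length at most $\ell$, whose holonomy is at most $C\ell^2$. Hence $z\le C\ell^2+\ell(\delta+\ell)/\beta$. For large $N$ this forces $\ell\ge\delta$, and then $\ell\ge c\sqrt{\beta z}$.

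\paragraph{Distortion.}
By volume comparison, a ball of radius $\delta/2$ has relative volume at least $c\delta^{53}=cN^{-1/2}$. So the sample is $\delta$-dense with probability tending to $1$. Suppose that it has a $1$-Lipschitz embedding of distortion $\Lambda$. We may assume $\Lambda\le T$. Extend the embedding to a $C$-Lipschitz map $F$ on the manifold. Then
\[
|F(qe^{z\mathbf k})-F(q)|\ge c\sqrt{\beta z}/\Lambda-C\delta\ge c\sqrt{\beta z}/\Lambda,\qquad\delta\le z\le1 .
\]
Decompose $F=\sum_jF_j$ in $L^2(S^3)$, where $X_3F_j=ijF_j$. As $[X_1,X_2]=2X_3$, we have $|j|\norm{F_j}^2\le\norm{X_1F_j}\norm{X_2F_j}$. Since $X_1^2+X_2^2$ commutes with $X_3$,
\[
\frac{c\beta T}{\Lambda^2}\le\int_0^\infty\norm{F(\cdot\,e^{z\mathbf k})-F}^2\frac{dz}{z^2}
=C\sum_j|j|\norm{F_j}^2\le C\big(\norm{X_1F}^2+\norm{X_2F}^2\big)\le C .
\]
Thus $\Lambda\ge cT^{1/4}\ge c(\log N)^{1/4}$.

\end{document}
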